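# HOW MANY DISPERSION MEASURES DOES A MAXMIN PORTFOLIO NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbás and Ibáñez (1995) showed that minimizing a dispersion measure, subject to matching duration, gives the maxmin portfolio for pure discount bonds, but not in their examples with coupon bonds. We determine how much of this equivalence can be recovered with better measures, or with more of them. There is one planning period, short sales are excluded, and bonds may have any finite nonnegative payment schedule up to a date $T$. A rule sees the duration of each bond and $r$ linear measures fixed in advance. Its worst loss is compared with that of the maxmin portfolio amongst matching duration portfolios.

For shocks of bounded oscillation we find an optimal single measure and its exact loss ratio, which is always below two. With the planning period and the shock size fixed, the best ratio that $r$ measures can guarantee for all $T$ is $1+\exp(-\pi\sqrt r+O(\log r))$. For Fong–Vasicek shocks it is instead of exact order $T^{1/r}$. If duration matching is dropped and all markets are admitted, no finite number of measures gives a finite ratio.

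**Key Words and Phrases**

Maxmin Portfolio, Dispersion Measure, Matching Duration, Lower Bound, Optimal Recovery.

## I. Introduction

When a bond portfolio cannot be immunized, it is usually selected from a few numbers attached to each bond. Fong and Vasicek (1984), hereafter FV, added the quadratic dispersion $M^2$ to duration. The absolute dispersion $\tilde N$ appears in Nawalkha and Chambers (1996) and Balbás and Ibáñez (1998). Longer lists include the duration vector of Chambers *et al.* (1988) and the key rate durations of Ho (1992). All these numbers are linear in the present values of the payments.

Balbás and Ibáñez (1995), hereafter BI, compared this practice with the maxmin criterion. Their Proposition 4.1 says that, for pure discount bonds, minimizing $M^2$ or $\tilde N$ under matching duration is a maxmin strategy. For coupon bonds they found that the equivalence can fail, and they computed the maxmin portfolio by valuing the bonds along a fine grid of shocks. The value under a given shock is itself a linear measure. Their two procedures thus lie at the ends of a single scale, and one may ask what can be achieved with $r$ measures.

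Later work has enlarged both sides of their comparison. Balbás, Ibáñez and López (2002) showed that any dispersion measure is a risk measure for a suitable set of shocks, and gave numerical and empirical support to those between the linear and the quadratic. Luxenberg, Schiele and Boyd (2022) compute exact robust portfolios from the complete cash flows, and show that estimates based on sensitivities are conservative. De Vries and Toda (2023) solve a more general maxmin problem to first order in the shock size, with an error bound. We know of no earlier lower bound that covers every choice of measures and every way of using them.

We prove such bounds, together with matching upper bounds. Fix the planning period and the shock size, and compare with the maxmin portfolio amongst matching duration portfolios.

* For BI shocks, $\tilde N$ is not the best single measure. An exponential measure is optimal, and it always keeps the loss within twice the maxmin loss.
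* For BI shocks, a ratio $1+\varepsilon$ with no limit on maturities requires $(\pi^{-2}+o(1))\log^2(1/\varepsilon)$ measures, and that many suffice.
* For FV shocks, a bounded ratio requires of the order of $\log T$ measures, and that many suffice. The same holds for a class of shocks associated with each power dispersion strictly between the linear and the quadratic.

The upper bounds apply in particular to ordinary coupon bonds. The lower bounds use general payment schedules, and we do not claim them for markets restricted to level coupons.

Several tools are borrowed. Comparing objects that produce the same data is the basic idea of optimal recovery (Micchelli and Rivlin (1977)). The products $\prod(z-b_j)/(z+b_j)$, the logarithmic integral used to estimate them, and the rate $e^{-\pi\sqrt r}$ come from rational approximation (Newman (1964), Ganelius (1976)). Their use in sampling analytic functions is standard (see Tanaka *et al.* (2016)). Here they must be made to work for arbitrary measures of positive cash flows, with a worst shock that depends on the portfolio.

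Section II sets up the model. Section III treats matching duration portfolios, and Section IV removes that constraint. Section V gives an example and Section VI concludes. The longer proofs are collected in the Appendix.

## II. Rules Based on Dispersion Measures

Let $m\in(0,T)$ be the planning period. A bond makes finitely many nonnegative payments in $[0,T]$. We identify it with the probability measure $\mu$ that gives the share of each date in its present value. Portfolios are convex combinations of bonds. As a fraction of the amount promised at $m$, the worst loss under admissible shocks $k$ to the forward rates is

$$L(\mu)=\sup_k\int\Big(1-\exp\int_t^m k(s)\,ds\Big)\,d\mu(t).$$

A maxmin portfolio minimizes $L$. We fix $\lambda>0$ and consider two kinds of shocks.

*BI shocks* satisfy $|k(s_1)-k(s_2)|\le\lambda$. The worst ones equal $\lambda(b-1)$ before $m$ and $\lambda b$ afterwards, for some real $b$. With $x=\lambda(t-m)$ and $x^\pm=\max(\pm x,0)$,

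$$L(\mu)=\sup_{b\in\mathbb R}h_\mu(b),\qquad h_\mu(b)=\int\big(1-e^{-bx-x^-}\big)\,d\mu. \tag{1}$$

*Shocks of order* $\alpha\in(0,1]$ satisfy $\operatorname{sgn}(s-m)\,(k(s)-k(m))\le\lambda|s-m|^\alpha$. The worst ones satisfy this with equality. With $x=(\lambda/(1+\alpha))^{1/(1+\alpha)}(t-m)$,

$$L(\mu)=\sup_{\theta\in\mathbb R}h_\mu(\theta),\qquad h_\mu(\theta)=\int\big(1-e^{\theta x-|x|^{1+\alpha}}\big)\,d\mu. \tag{2}$$

The FV shocks, defined by $k'\le\lambda$, have the same worst shocks as the case $\alpha=1$, and hence the same $L$.

From now on dates are measured by $x$, which ranges over an interval $[-A,B]$. For BI shocks, $A=\lambda m$ and $B=\lambda(T-m)$. We use $h$ also for signed measures, and $L$ for all finitely supported positive measures. For the latter, $h_\mu$ is concave, $L$ is homogeneous and subadditive, and $L(\mu)>0$ unless $\mu$ is concentrated at $0$. Such a measure is *balanced* if $\int x\,d\mu=0$. For a portfolio this means matching duration.

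**Definition 2.1.** A *system of $r$ measures* is a list $\Phi=(\varphi_1,\dots,\varphi_r)$ of arbitrary real functions on $[-A,B]$ that vanish at $0$. We write $\Phi(\mu)=\int\Phi\,d\mu$. A *market* is a finite list of bonds from which a balanced portfolio can be formed. A *rule* receives the duration and the vector $\Phi(\mu_i)$ of each bond, and returns the weights of a balanced portfolio. Its *ratio* is the least $\rho\ge1$ such that, in every market,

$$L(\text{selected portfolio})\le\rho\,\min\{L(\mu):\ \mu\text{ a balanced portfolio}\}.$$

We denote by $\rho_r(T)$ the infimum of the ratio over all systems of $r$ measures and all rules.

The condition $\Phi(0)=0$ is only a normalization. The system may depend on $m$, $T$, $\lambda$ and the kind of shocks, but not on the market. The rule need not be linear or continuous.

Let $\kappa(\Phi)\in[1,\infty]$ be the least constant such that $L(\mu)\le\kappa(\Phi)L(\nu)$ whenever $\mu$ and $\nu$ are balanced and $\Phi(\mu)=\Phi(\nu)$.

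**Lemma 2.2.** The infimum of the ratios of the rules based on $\Phi$ is $\kappa(\Phi)$.

**Proof.** Let a rule have finite ratio $\rho$, and take $\mu,\nu$ as above. After multiplying both by a small constant and adding atoms at $0$, we may assume that they are bonds. Form a market with $n-1$ copies of $\mu$ and one of $\nu$. The data do not depend on the position of $\nu$, so we may put it in a position that receives weight $w\le1/n$. Then $(1-w)h_\mu+wh_\nu\le\rho L(\nu)$ at every point. Letting $n\to\infty$ gives $L(\mu)\le\rho L(\nu)$.

Conversely, let $\kappa(\Phi)<\infty$. Let $G(y)$ be the supremum of $L$ over balanced probability measures with $\Phi=y$. Then $L\le G\circ\Phi\le\kappa(\Phi)L$ on balanced portfolios. The data determine $G\circ\Phi$, so a rule can minimize it within any factor greater than one. If its infimum is zero, the maxmin portfolio attains it. □

## III. Can Dispersion Measures Replace the Maxmin Program?

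### A. BI shocks and one measure

Put $\psi(y)=(1-e^{-y})/y$ and $\psi(0)=1$. This function is positive and decreasing. For $D>0$, the function $d_D(s)=s(1-\psi(sD))$ increases strictly from $d_D(0)=0$. There is therefore a unique $b^*\in(0,1)$ with

$$d_B(b^*)=d_A(1-b^*)=:\gamma. \tag{3}$$

Note that $\gamma<\min(b^*,1-b^*)\le1/2$.

**Theorem 3.1.** For BI shocks and all $m,T,\lambda$,

$$\rho_1(T)=\frac1{1-\gamma}<2.$$

This ratio is attained by minimizing $\int\varphi^*d\mu$ subject to matching duration, where

$$\varphi^*=\begin{cases}1-e^{-(1-b^*)\lambda(m-t)}&\text{if }t\le m,\\ 1-e^{-b^*\lambda(t-m)}&\text{if }t>m.\end{cases}$$

Minimizing $\tilde N=\int|t-m|\,d\mu$ subject to matching duration has ratio exactly $1/\psi\big(AB/(A+B)\big)$. This is strictly larger than $\rho_1(T)$, and is unbounded as $\lambda\to\infty$.

The proof is given in the Appendix. The optimal rule is a linear program with the same constraints as the usual one.

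### B. BI shocks and several measures

**Theorem 3.2.** Consider BI shocks.

i) There are $c,C>0$, depending only on $\lambda m$, such that for all $r\ge1$

$$c\,r^{-3}e^{-\pi\sqrt r}\ \le\ \sup_{T>m}\rho_r(T)-1\ \le\ C\,e^{-\pi\sqrt r}.$$

ii) If $m$, $\lambda$ and $T$ are all fixed, then $\rho_r(T)>1$ for every $r$, and

$$\log(\rho_r(T)-1)=-r\log r+O(r).$$

The proof is given in the Appendix. For large $r$, the upper bound in i) is obtained from the losses under $r$ of BI's worst shocks, chosen independently of $T$. Thus no fixed system of measures improves on a well placed grid of shocks by more than a polynomial factor in $r$.

### C. FV shocks and shocks of order $\alpha$

**Theorem 3.3.** Consider shocks of order $\alpha\in(0,1]$. There is a constant $C$, depending only on $A$ and $\alpha$, such that for all $r\ge1$ and $B\ge1$

$$\tfrac1{30}B^{\alpha/r}\le\rho_r(T)\le C\,B^{\alpha/r}.$$

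The upper bound is attained by a linear program.

The proof is given in the Appendix. A ratio $\rho$ requires $r\ge\alpha\log B/\log(30\rho)$, while any $r\ge\log B$ gives a ratio of at most $Ce$. Amongst the classes considered here, therefore, only the BI shocks allow a fixed number of measures to give a ratio that stays bounded as maturities grow.

## IV. Maxmin Portfolios Without Matching Duration

BI propose two strategies: the maxmin portfolio amongst matching duration portfolios, and the maxmin portfolio amongst all portfolios. For the second we modify Definition 2.1. Any finite list of bonds is now a market, the rule may return any portfolio, and the benchmark is the least loss of any portfolio.

**Proposition 4.1.** In this setting, for either kind of shocks and any $m,T,\lambda,r$, no rule based on $r$ measures has a finite ratio.

The proof is given in the Appendix. It uses markets in which every duration is below $m$, so it does not exclude positive results under further assumptions on the market.

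## V. An Example

The bonds in BI's tables have $m=5$ and $T=9$. For these dates and BI shocks, Theorem 3.1 gives the following ratios. They are worst cases over all markets, not the ratios for BI's particular bonds.

| $\lambda$ | $b^*$ | Minimizing $\tilde N$ | Best single measure |
|---|---|---|---|
| 0.02 | 0.528 | 1.022 | 1.011 |
| 0.10 | 0.527 | 1.115 | 1.055 |
| 0.50 | 0.523 | 1.656 | 1.248 |
| 1.00 | 0.518 | 2.492 | 1.428 |

At $\lambda=0.10$, for instance, minimizing $\tilde N$ may lose 11.5% more than the maxmin matching duration portfolio. With $\varphi^*$ the excess is at most 5.5%, and no single measure has a better guarantee.

## VI. Conclusions

For general payment schedules, no fixed finite system of measures restores the exact equivalence that holds for pure discount bonds under BI shocks. Under matching duration, however, one measure comes within a factor of two. Further measures close the gap at the rate $e^{-\pi\sqrt r}$, uniformly in the maturities and optimally up to a polynomial factor. Under FV shocks, the number of measures needed for a bounded ratio grows with the longest maturity. This adds an argument in favor of combining bounded shocks with matching duration, as BI suggested.

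## Appendix

We write $\xi_{u,v}=\delta_{-u}/u+\delta_v/v$ for $0<u\le A$ and $0<v\le B$. Apart from an atom at $0$, every balanced measure is a nonnegative combination of these. The coefficients add up to $N(\mu)=\int x^+d\mu=\int x^-d\mu$.

For BI shocks,

$$h_\mu'(b)=\int xe^{-bx-x^-}d\mu. \tag{4}$$

If $\mu$ is balanced, then $h_\mu'(0)\ge0\ge h_\mu'(1)$, so the supremum in (1) is attained in $[0,1]$. Moreover,

$$h_{\xi_{u,v}}(b)=b\,\psi(bv)+(1-b)\,\psi((1-b)u),\qquad L(\xi_{u,v})=\psi\Big(\frac{uv}{u+v}\Big), \tag{5}$$

the maximum being at $b=u/(u+v)$. Evaluating at $b=A/(A+B)$ for the lower bound, and using subadditivity for the upper bound, we get for balanced $\mu$

$$\psi\Big(\frac{AB}{A+B}\Big)N(\mu)\le L(\mu)\le N(\mu). \tag{6}$$

**Proof of Theorem 3.1.** Write $b=b^*$. Then $\int\varphi^*d\mu=h_\mu(b)\le L(\mu)$. The upper bound will follow from $h_\mu(b)\ge(1-\gamma)L(\mu)$, and by subadditivity it suffices to prove this for $\mu=\xi_{u,v}$.

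The number $w=uv/(u+v)$ is a convex combination of $bv$ and $(1-b)u$, so it is at least one of them. If $w\ge bv$, then (5) and $\psi(w)\le1$ give

$$h_\mu(b)\ge\psi(w)\big[b+(1-b)\psi((1-b)A)\big]=(1-\gamma)L(\mu).$$

The other case is symmetric.

For the lower bound, let $\varphi$ be a single measure with $\kappa=\kappa(\varphi)<\infty$. Comparison with the zero measure shows that $\varphi(\mu)\ne0$ on the convex set of balanced measures with $L(\mu)>0$. We may assume that it is positive there. By homogeneity, any two such measures satisfy

$$L(\mu)\le\kappa\,\varphi(\mu)L(\nu)/\varphi(\nu).$$

Take $\mu_1=\xi_{A,\eta}$, $\mu_2=\xi_{\eta,B}$ and $\nu=s\mu_1+(1-s)\mu_2$, with $0<s<1$. Averaging the two inequalities gives

$$sL(\mu_1)+(1-s)L(\mu_2)\le\kappa L(\nu).$$

As $\eta\to0$, the left side tends to $1$. Also $h_\nu(z)$ tends, uniformly on $[0,1]$, to the concave function

$$1-s\,d_A(1-z)-(1-s)\,d_B(z).$$

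Since $d_A'(1-b)$ and $d_B'(b)$ are positive, we can choose $s$ so that this function is stationary at $b$. Its maximum is then $1-\gamma$. Hence $\kappa\ge1/(1-\gamma)$, and Lemma 2.2 applies.

Finally, $N=\lambda\tilde N/2$ on balanced portfolios. Both bounds in (6) are sharp, as is seen from $\xi_{A,B}$ and from $\xi_{\eta,\eta}$ with $\eta\to0$. By (6) and Lemma 2.2, minimizing $\tilde N$ has the stated ratio. At $z=A/(A+B)$ we have

$$\gamma\le\max\{d_B(z),d_A(1-z)\}<d_B(z)+d_A(1-z)=1-\psi\Big(\frac{AB}{A+B}\Big),$$

which gives the strict inequality. The ratio is unbounded because $\psi(y)\to0$ as $y\to\infty$. □

Two lemmas are needed for Theorem 3.2. For a signed measure on $(0,\infty)$ put $\|\sigma\|=\int x\,d|\sigma|$. The first lemma turns a difference under one shock into a difference of worst losses.

**Lemma A.1.** Consider BI shocks, and put $c_A=1-e^{-A/2}$. Let $\sigma\neq0$ be a finitely supported signed measure on $(0,B]$ with $\int x\,d\sigma=0$ and $\Phi(\sigma)=0$. Then, for every $b\in(0,1/2]$,

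$$\kappa(\Phi)-1\ge\frac{c_A\,|h_\sigma(b)|}{2\|\sigma\|}.$$

**Proof.** We may assume $h_\sigma(b)\ge0$. Write $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition. Put $s=\|\sigma\|/2$, $p=2s/c_A$ and $v=\min(c_A,B)$. For $0<u\le A$, the measure

$$\nu=\sigma^-+\frac pv\,\delta_v+\frac{s+p}u\,\delta_{-u}$$

is balanced, and

$$h_\nu'(b)=\int xe^{-bx}d\sigma^-+pe^{-bv}-(s+p)e^{-(1-b)u}.$$

This is negative for small $u$. At $u=A$ it is at least $p(1-c_A/2)-(s+p)(1-c_A)=sc_A>0$. Choose $u$ so that it vanishes. By concavity and (6),

$$L(\nu)=h_\nu(b)\le s+p\le2\|\sigma\|/c_A.$$

The measure $\mu=\nu+\sigma$ is positive and balanced, and $\Phi(\mu)=\Phi(\nu)$. It satisfies $L(\mu)\ge h_\mu(b)=L(\nu)+h_\sigma(b)$. Divide by $L(\nu)$. □

**Lemma A.2.** For each $n\ge2$ there are distinct $b_1,\dots,b_n\in(0,1/2]$ and signed densities $\tau_1,\dots,\tau_n$ on $(0,\infty)$ such that, with $h$ as in (1),

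$$\|\tau_k\|\le24n^2,\qquad h_{\tau_k}(b_j)=0\ \ (j\ne k),\qquad |h_{\tau_k}(b_k)|\ge\tfrac12e^{-\pi\sqrt{n-1}}.$$

**Proof.** Choose the points to maximize

$$\prod_kb_k\prod_{j<k}\frac{|b_j-b_k|}{b_j+b_k}$$

over $(0,1/2]^n$, as in the construction of Fekete points. The expression tends to zero when a coordinate does, so the maximum exists, and the points are distinct. Put

$$P_k(z)=\prod_{j\ne k}\frac{z-b_j}{z+b_j},\qquad \eta_k=b_k|P_k(b_k)|\in(0,1/2).$$

Maximality in the $k$-th coordinate gives $b|P_k(b)|\le\eta_k$ on $(0,1/2]$. Therefore

$$\frac12\log^2\frac1{2\eta_k}=\int_{\eta_k}^{1/2}\log\frac b{\eta_k}\,\frac{db}b\le\sum_{j\ne k}\int_0^\infty\log\Big|\frac{b+b_j}{b-b_j}\Big|\frac{db}b=(n-1)\frac{\pi^2}2.$$

Thus $\eta_k\ge\frac12e^{-\pi\sqrt{n-1}}$.

Fix $k$, and expand in partial fractions with real coefficients $a_j$:

$$R(z)=\frac{2b_k}{z+b_k}P_k(z)=P_k(z)-\frac{z-b_k}{z+b_k}P_k(z)=\sum_{j=1}^n\frac{a_j}{z+b_j}. \tag{7}$$

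Let $S(x)=\sum_ja_je^{-b_jx}$ and $\tau_k=-S'(x)\,dx$. Integration by parts gives $h_{\tau_k}(b)=bR(b)$. This vanishes at $b_j$ for $j\ne k$, and has modulus $\eta_k$ at $b_k$.

It remains to bound the norm. Let $U(y)=\operatorname{Re}R(\mathrm iy)$. As $y$ runs over $(0,\infty)$, each factor $(\mathrm iy-b_j)/(\mathrm iy+b_j)$ traces an arc of length $\pi$ on the unit circle. The middle expression in (7) therefore gives $\int_0^\infty|U'|\le2\pi n$. Term by term,

$$S(x)=\frac2\pi\int_0^\infty U(y)\cos(xy)\,dy.$$

Write $\operatorname{Si}(z)=\int_0^z(\sin s)/s\,ds$. Integrating by parts,

$$W(x):=\int_0^xsS'(s)\,ds=xS(x)-\int_0^xS=-\frac2\pi\int_0^\infty U'(y)\big[\sin(xy)-\operatorname{Si}(xy)\big]dy.$$

Since $|\operatorname{Si}|\le2$, we obtain $|W|\le12n$. The exponential sum $S'$ has at most $n-1$ real zeros, so $(0,\infty)$ splits into at most $n$ intervals on which $W$ is monotone. Hence $\|\tau_k\|=\int_0^\infty|W'|\le24n^2$. □

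**Proof of Theorem 3.2.** *Lower bound in i).* Apply Lemma A.2 with $n=r+2$, and put $\eta=\frac12e^{-\pi\sqrt{r+1}}$. The map $q_B(x)=\min(\lceil Bx\rceil/B,\,B)$ sends $(0,\infty)$ to a finite subset of $(0,B]$. Define $\sigma_k$ by requiring $x\,\sigma_k(dx)$ to be the image of $x\,\tau_k(dx)$ under $q_B$. Then $\|\sigma_k\|\le24n^2$. By dominated convergence,

$$h_{\sigma_k}(b)=\int b\,\psi(b\,q_B(x))\,x\,\tau_k(dx)\longrightarrow h_{\tau_k}(b)\qquad(B\to\infty).$$

Choose $B$, and hence $T$, so that the difference is at most $\eta/(2n)$ for every $k$ and at every $b_j$.

Given any system $\Phi$ for this $T$, choose $\sigma=\sum_ka_k\sigma_k$ with $\max_k|a_k|=1$ satisfying the $r+1$ equations $\int x\,d\sigma=0$ and $\Phi(\sigma)=0$. Then $\|\sigma\|\le24n^3$, and $|h_\sigma(b_k)|\ge\eta/2$ for an index with $|a_k|=1$. Lemmas A.1 and 2.2 give the bound.

*Upper bound in i).* We use Ganelius's inequality, in the form of Tanaka *et al.* (2016, Theorem 4.2, with exponent one). There is an absolute constant $C_0$ such that, for all large $n$, some points $b_1,\dots,b_n\in(0,1)$ satisfy

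$$\max_{0\le b\le1}\ b\prod_{j=1}^n\Big|\frac{b-b_j}{b+b_j}\Big|\le C_0e^{-\pi\sqrt n}. \tag{8}$$

After enlarging $C_0$ we may take the points distinct. Let $n=r-1$ and $b_0=0$. Use the $r$ measures $1-e^{-b_jx-x^-}$, $0\le j\le n$.

Suppose that balanced measures $\mu,\nu$ have the same data, and put $M=N(\mu)+N(\nu)$. The entire function $H=h_\mu-h_\nu$ vanishes at every $b_j$. By (4), $|H'(z)|\le2Me^{A\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$. As $H(0)=0$, the function $H(z)e^{-Az}/z$ is bounded by $2M$ in that half-plane. By the Schwarz lemma, this bound persists after division by $\prod_{j\ge1}(z-b_j)/(z+b_j)$. Thus (8) gives

$$|L(\mu)-L(\nu)|\le\max_{[0,1]}|H|\le2Me^AC_0e^{-\pi\sqrt{r-1}}.$$

By (6), $M\le(L(\mu)+L(\nu))/\psi(A)$. Hence $\kappa(\Phi)\le(1+\delta)/(1-\delta)$ whenever

$$\delta=2e^AC_0e^{-\pi\sqrt{r-1}}/\psi(A)<1.$$

This proves the bound for $r$ beyond a threshold depending only on $A$. The remaining values are covered by $\rho_r\le\rho_1<2$.

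*Upper bound in ii).* Use any $r$ distinct points $b_j\in[0,1]$ in the same construction, and put $D=\max(A,B)$. On $[0,1]$ we have $|H^{(r)}|\le2MD^{r-1}$. The interpolation remainder formula gives $|H|\le2MD^{r-1}/r!$, and we conclude as before.

*Lower bound in ii).* Let $n=r+2$. Given $\Phi$, choose $\sigma=\sum_{j=1}^na_j\delta_{jB/n}$ with $\max_j|a_j|=1$, $\int x\,d\sigma=0$ and $\Phi(\sigma)=0$. Then $\|\sigma\|\le nB$ and

$$h_\sigma(b)=Q(e^{-bB/n}),\qquad Q(z)=\sum_ja_j(1-z^j).$$

Cauchy's estimate gives $\max_{|z|=1}|Q|\ge1$. The interval $I=[e^{-B/(2n)},1]$ has length $\ell\ge c/n$, with $c>0$ depending only on $B$. Lagrange interpolation at $n+1$ equally spaced points of $I$ gives

$$1\le\max_I|Q|\ \sum_{j=0}^n\frac{2^n}{(\ell/n)^nj!\,(n-j)!}\le\Big(\frac{4e}\ell\Big)^n\max_I|Q|.$$

Since $Q(1)=0$, some $b\in(0,1/2]$ has $|h_\sigma(b)|\ge(c/(4en))^n$. Lemmas A.1 and 2.2 finish the proof. □

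**Proof of Theorem 3.3.** Put $K=B^{\alpha/r}$. For balanced $\mu$,

$$h_\mu'(\theta)=\int x\big(1-e^{x(\theta-\operatorname{sgn}(x)|x|^\alpha)}\big)\,d\mu.$$

The integrand is nonnegative for $\theta\le-A^\alpha$ and nonpositive for $\theta\ge B^\alpha$. The supremum in (2) is therefore attained in $J=[-A^\alpha,K^r]$.

*Upper bound.* For balanced $\mu$ we have $h_\mu(\theta)=\int g_\theta\,d\mu$, where

$$g_\theta(x)=1+\theta x-e^{\theta x-|x|^{1+\alpha}}.$$

Let $\varphi_1(x)=\min(|x|,|x|^{1+\alpha})$. From $g_\theta\le|x|^{1+\alpha}$ and $g_\theta\le1+|\theta x|$ we get

$$h_\mu(\theta)\le(1+|\theta|)\,\varphi_1(\mu). \tag{9}$$

Next let $\theta_0=1/(2+2A)$. For $x\ge-A$ with $x\ne0$, the number $y=\theta_0x$ is at least $-1/2$, and so

$$y-\log(1+y)\le\min(y^2,|y|)<|x|^{1+\alpha}.$$

Thus $g_{\theta_0}(x)>0$. The quotient $g_{\theta_0}/\varphi_1$ tends to $\theta_0$ at $+\infty$. At $0$ it tends to $1$ if $\alpha<1$, and to $1-\theta_0^2/2$ if $\alpha=1$. It is therefore bounded below on $[-A,\infty)\setminus\{0\}$ by some $c=c(A,\alpha)>0$. Hence $L(\mu)\ge c\,\varphi_1(\mu)$.

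For $1\le j<r$, let $\varphi_{j+1}$ be the integrand in (2) at $\theta=K^j$. Put

$$G(\mu)=\max\{c\,\varphi_1(\mu),\ \varphi_2(\mu),\dots,\varphi_r(\mu)\}\le L(\mu).$$

Let $\theta^*\in J$ maximize $h_\mu$. If $\theta^*\le K$, then (9) gives $L\le(1+A^\alpha+K)G/c$. Otherwise $K^j\le\theta^*\le K^{j+1}$ for some $1\le j<r$. Concavity and $h_\mu(0)\ge0$ then give $h_\mu(K^j)\ge L/K$. In both cases $L\le CKG$. Minimizing $G$ over balanced portfolios is thus a linear program with ratio at most $CK$.

*Lower bound.* We may assume $K\ge30$. Let $\Phi$ have $\kappa=\kappa(\Phi)<\infty$. For $0\le j\le r$ put $x_j=K^{j/\alpha}$, so that $x_0=1$, $x_r=B$ and $x_{j+1}\ge Kx_j$. As $u\to0$, the function $h_{\xi_{u,x_j}}$ tends uniformly on $J$ to the concave function

$$e_j(\theta)=\theta+\frac{1-e^{x_j(\theta-K^j)}}{x_j}.$$

We shall use

$$e_j(\theta)\le\min(\theta+1,K^j)\ \text{ for all }\theta,\qquad e_j(\theta)\ge\theta\ \text{ for }\theta\le K^j. \tag{10}$$

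For each $u$, the $r+1$ vectors $\Phi(\xi_{u,x_j})\in\mathbb R^r$ satisfy a linear relation whose coefficients have absolute sum one. Let $p=(p_0,\dots,p_r)$ be a limit point of these coefficients as $u\to0$. For $s\ge0$ define

$$f^\pm=\sum_{j=0}^rp_j^\pm e_j+s\,e_r,\qquad M^\pm=\max_Jf^\pm.$$

Split each relation into its positive and negative parts, and add $s\,\xi_{u,B}$ to both. This gives two balanced measures with the same data. Passing to the limit, we obtain $M^+\le\kappa M^-$ for every $s\ge0$. The same holds with $-p$ in place of $p$.

*Case 1: $|p_i|\ge e^{-x_i}$ for some $i<r$.* For $j<r$ consider the lines

$$\ell_j(\theta)=\log|p_j|+x_j(\theta-K^j),$$

omitting those with $p_j=0$. If $\theta\ge3K^i$, then $\ell_i(\theta)\ge x_i\theta/3$, whereas $\ell_j(\theta)\le x_i\theta/K$ for $j<i$. On $[3K^i,K^r]$ the upper envelope of the lines is therefore positive and has at most $r-i$ pieces. Since $K^{r-i}/3\ge(K/3)^{r-i}$, a single line $\ell_k$ is maximal on some subinterval $[a,Ka/3]$, where $a\ge3$.

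Change the sign of $p$ if necessary so that $p_k<0$. Take $s=e^{\ell_k(2a)}\ge e^3$. Then

$$(f^-)'(3a)\le1+s-e^{\ell_k(3a)}\le1+s-e^3s<0.$$

Concavity and (10) give $M^-\le(1+s)(3a+1)\le4sa$.

Now put $\beta=Ka/6$. For $j<k$,

$$\ell_j(\beta)\le\ell_k(a)+x_j\beta\le\ell_k(a)+x_ka/6\le\log s.$$

For $k<j<r$,

$$\ell_j(\beta)=\ell_j(2\beta)-x_j\beta\le\ell_k(2\beta)-2x_k\beta=\ell_k(0)\le\log s.$$

Since $p_k^+=0$, $e_r(\beta)\ge\beta$ and $\sum_j1/x_j\le2$, it follows that

$$M^+\ge f^+(\beta)\ge s\beta-\sum_{j<r,\ j\ne k}\frac{e^{\ell_j(\beta)}}{x_j}\ge s(\beta-2).$$

Hence $\kappa\ge(\beta-2)/(4a)\ge(K-4)/24\ge K/30$.

*Case 2: $|p_j|<e^{-x_j}$ for all $j<r$.* Then

$$\sum_{1\le j<r}|p_j|K^j\le\sum_{j\ge1}K^je^{-K^j}\le\frac1K,\qquad |p_r|\ge1-\frac1e-\frac1K\ge\frac12.$$

We may assume $p_r>0$. Take $s=0$ and apply (10). If $p_0\le0$, then $M^+\ge f^+(K)\ge K/2$ and $M^-\le1$. If $p_0>0$, then $M^+\ge f^+(1)\ge1/2$ and $M^-\le1/K$. Either way $\kappa\ge K/2$.

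Lemma 2.2 completes the proof. □

**Proof of Proposition 4.1.** Suppose that a rule based on $\Phi$ has finite ratio $\rho$. The first argument in Lemma 2.2 now shows that $L(\mu)\le\rho L(\nu)$ for any two finitely supported positive measures with equal first moments and $\Phi(\mu)=\Phi(\nu)$.

Fix $K>1$. Choose a nonzero signed measure $\sigma$ on the $r+2$ points $BK^{-j}$, $0\le j\le r+1$, with $\int x\,d\sigma=0$ and $\Phi(\sigma)=0$. Both $\sigma^+$ and $\sigma^-$ are nonzero. Let $y^+$ and $y^-$ be the largest points of their supports. Changing the sign of $\sigma$ if necessary, we have $y^-\ge Ky^+$. For $0<\varepsilon<1$ and $0<u\le\min(1,A)$, put

$$\mu^\pm=\varepsilon\sigma^\pm+\delta_{-u}/u.$$

These measures have the same first moment and the same data.

For BI shocks use the parameter $\theta=-b$. For either kind of shocks, the atom at $-u$ contributes at most $\theta+1$ to $h$, and its contribution has a limit of at least $\theta$ as $u\to0$. With positive constants that depend only on $\sigma$,

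$$L(\mu^-)\le\sup_\theta\big(\theta+C-c\,\varepsilon e^{\theta y^-}\big)\le\frac{\log(1/\varepsilon)}{y^-}+C'.$$

At $\theta=\log(1/\varepsilon)/y^+$, the contribution of $\varepsilon\sigma^+$ is at least $-\sigma^+((0,B])$. Taking $u$ small enough, depending on $\varepsilon$, we obtain

$$L(\mu^+)\ge\frac{\log(1/\varepsilon)}{y^+}-C''.$$

Letting $\varepsilon\to0$ gives $\rho\ge y^-/y^+\ge K$. Since $K$ was arbitrary, this is a contradiction. □
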